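\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\EP}{\mathbb{E}_{\mathbb{P}}}
\newcommand{\Y}{\mathcal{Y}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{remark}[prop]{Remark}

\begin{document}

\title{Clipped likelihood ratios and mutual information\\ for Poisson channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The derivatives of the mutual information of a Poisson channel with respect to the input scaling and the dark current can be expressed through the conditional mean estimator of the input. This was shown by Guo, Shamai and Verd\'u, and extended to general state spaces by R\'eveillac using Malliavin calculus. We give a short proof of both formulas by one variational argument. The relative entropy of the output is an increasing limit of maxima over bounded test functions, and each maximizer is a clipped log-likelihood ratio, which may be held fixed when the maximum is differentiated. No stochastic integration by parts and no derivative of the output density are needed. The assumptions are those of R\'eveillac's theorem: positive parameters, an input with finite first and $x\log x$ moments, and a finite reference intensity. For the scaling formula with unit dark current, the reference intensity may be $\sigma$-finite.
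\end{abstract}

\section{Introduction}

For an additive Gaussian channel $Y=\sqrt{\gamma}\,X+w$ with an input of finite energy, Guo, Shamai and Verd\'u \cite{GSVGauss} proved that
\[
\frac{d}{d\gamma}I(X;Y)=\frac12\,\E\big[\|X-\E[X|\Y]\|^2\big],
\]
where $\Y$ is the $\sigma$-field generated by $Y$. Zakai \cite{Zakai} derived this identity on an abstract Wiener space, after showing that the conditional mean is proportional to the logarithmic gradient of the likelihood ratio.

Both results have Poisson versions. Let $(S,\mathcal B(S),\nu)$ be a $\sigma$-finite measure space and let $\alpha,\lambda>0$. The input $X$ is a random measure with density $\dot X\ge0$ with respect to $\nu$. Given $X$, the output $Y$ is a Poisson process with intensity $(\lambda+\alpha\dot X_s)\nu(ds)$. Suppose that $\dot X$ and $\dot X\log\dot X$ are integrable in $s$ and in the input, and that $\nu(S)<\infty$. With $\psi_\lambda(u):=(u-\lambda)\log u$, one has
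\begin{align}
\frac{d}{d\alpha}I(X;Y)&=\frac1\alpha\,\E\int_S\Big[\psi_\lambda(\lambda+\alpha\dot X_s)-\psi_\lambda\big(\E[\lambda+\alpha\dot X_s|\Y]\big)\Big]\nu(ds),\label{eq:alpha}\\
\frac{d}{d\lambda}I(X;Y)&=\E\int_S\Big[\log(\lambda+\alpha\dot X_s)-\log\E[\lambda+\alpha\dot X_s|\Y]\Big]\nu(ds).\label{eq:lambda}
\end{align}
Formula (\ref{eq:alpha}) also holds when $\nu(S)=\infty$ and $\lambda=1$.

For $S=[0,T]$ these formulas are due to Guo, Shamai and Verd\'u \cite{GSVPoisson}, who used incremental channels. The general statement is R\'eveillac's \cite[Theorem V.3]{Rev}. He writes the conditional mean as a discrete gradient of the likelihood ratio, deduces two De Bruijn identities, and obtains the theorem from them. Each De Bruijn identity takes a separate computation: one differentiates the likelihood under the expectation, integrates a compensated stochastic integral by parts, expands with the discrete product rule, and cancels terms.

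Several other proofs treat related settings. Atar and Weissman \cite{AW} obtain the scaling formula, with a mismatched version, for zero dark current and input processes bounded between positive constants. Palomar and Verd\'u \cite{PV} give derivative formulas for general channels, and Wang, Rodrigues and Carin \cite{WRC} treat vector Poisson channels, assuming that derivatives and expectations commute. Gorle and Weissman \cite{GW} give a short proof of the scaling formula for finite alphabets, when there is no dark current and the total intensity does not depend on the input. Dello Schiavo, Herry and Suzuki \cite{DHS} differentiate the relative entropy along continuity equations on the Poisson space by regularization.

The purpose of this paper is to give a simpler proof of R\'eveillac's theorem under its own assumptions (Theorem \ref{thm:main}). We keep the route of \cite{Zakai,Rev} through De Bruijn identities, but replace their derivation by the following observation. The relative entropy of the output is a supremum over test functions. If these are bounded by $k$, the best one is the log-likelihood ratio clipped at $\pm k$, and it can be held fixed when the maximum is differentiated. Clipping never enlarges an increment, so the bound $k$ is removed by dominated convergence. This handles both parameters at once, with no stochastic calculus, discretization or approximation of the input. It also avoids an integral in the direct computation that need not converge absolutely (Remark \ref{rem:example}).

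The ingredients are classical, and our contribution is the way they are combined. The variational formula is that of Donsker and Varadhan \cite{DV}, in the form used in \cite{NWJ}. Holding the maximizer fixed is the envelope argument \cite{MS}, which is applied in \cite{QWang} to a Gaussian identity of De Bruijn type. Lemma \ref{lem:russo} is the Poisson form of the Margulis--Russo formula \cite{MZ,Last}. We reprove all three in the form needed. The mixed Gaussian--Poisson channels of \cite[Section VI]{Rev} are not considered here.

Section \ref{sec:N} illustrates the idea on $\mathbb N$ and is not used later. Section \ref{sec:space} recalls what we need about Poisson processes. Section \ref{sec:cme} reproves the formula of \cite{Rev} for the conditional mean, and Section \ref{sec:mi} proves the De Bruijn identities and the theorem.

\section{The scalar Poisson channel}\label{sec:N}

Let $X\ge0$ be an integrable random variable and, given $X$, let $Y$ be Poisson with mean $\lambda+\alpha X$. With respect to the Poisson law $\P$ of mean $1$, the conditional density of $Y$ is $L(y,x)=e^{1-\lambda-\alpha x}(\lambda+\alpha x)^y$, and its density is $m(y)=\E[L(y,X)]$. Bayes' rule gives Robbins' formula \cite{Robbins}
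\[
\log m(y+1)-\log m(y)=\log\E[\lambda+\alpha X|Y=y].
\]
For a bounded function $F$, differentiating the Poisson weights gives
\[
\frac{d}{d\alpha}\E[F(Y)]=\E\big[X\,(F(Y+1)-F(Y))\big].
\]
Now $\E[\log m(Y)]$ is the maximum over $F$ of $\E[F(Y)]-\EP[e^F-1]$, reached at $F=\log m$. This suggests that its derivative is found by inserting $F=\log m$ in the last display, which gives $\E\big[X\log\E[\lambda+\alpha X|\Y]\big]$. This is not yet a proof, because $\log m$ is unbounded. However, the answer involves only the increments of $\log m$, and these are controlled under clipping.

\begin{remark}\label{rem:example}
The size of $\log m$ is a real obstacle. Take $\alpha=\lambda=1$ and $X\ge1$ with $\E[X\log X]<\infty$ and $\E[X^{3/2}]=\infty$. Then $m(y)\ge2^y\,\E[e^{-X}]$, so $\log m(y)\ge y\log2-C$. The score
\[
\partial_\alpha\log L(Y,X)=\frac{X}{1+X}\,(Y-1-X)
\]
is integrable. A Poisson variable $N$ with mean $r\ge2$ satisfies $\E[N|N-r|]\ge r\,\E[(N-r)^+]\ge c\,r^{3/2}$ for an absolute constant $c>0$. Hence
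\[
\E\big|\log m(Y)\;\partial_\alpha\log L(Y,X)\big|=\infty .
\]
The same holds on any $S$ with $\nu(S)=1$, for an input that is constant in $s$. This is the integral whose order of integration is exchanged in the proof of \cite[Proposition V.2]{Rev}.
\end{remark}

\section{Elements of analysis on the Poisson space}\label{sec:space}

Fix a sequence of sets of finite $\nu$-measure covering $S$, reduced to $S$ itself if $\nu(S)<\infty$. Let $\Omega_S$ be the space of configurations $y=\sum_j\delta_{s_j}$ that are finite on these sets, with the $\sigma$-field generated by the maps $y\mapsto y(A)$. All intensity measures below are finite on these sets as well. Let $\P$ be the law of the Poisson process with intensity $\nu$, and $\EP$ its expectation. For a function $F$ on $\Omega_S$ put
\[
D_sF(y):=F(y+\delta_s)-F(y),\qquad \nabla_AF:=\int_AD_sF\,\nu(ds).
\]
We use three textbook facts \cite[Chapters 2 and 3]{LP}.
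\begin{itemize}
\item The sum of two independent Poisson processes is a Poisson process, and the intensities add.
\item A Poisson process with finite intensity $\kappa\neq0$ consists of a Poisson number, of mean $\kappa(S)$, of independent points with law $\kappa/\kappa(S)$.
\item If $Y$ has intensity $\kappa$ and $f\ge0$ or $f\in L^1(\kappa)$, then $\E\int f\,dY=\int f\,d\kappa$ (Campbell's formula).
\end{itemize}

\begin{lemma}\label{lem:russo}
Let $\xi\ge0$ satisfy $c:=\int_S\xi_s\,\nu(ds)<\infty$, and let $Y_t$ be a Poisson process with intensity $\kappa(ds)+t\,\xi_s\,\nu(ds)$. For every bounded measurable $F$ and every $t>0$,
\[
\frac{d}{dt}\E[F(Y_t)]=\E\int_S\xi_s\,D_sF(Y_t)\,\nu(ds).
\]
In particular, the derivative is at most $2c\|F\|_\infty$ in absolute value.
\end{lemma}

\begin{proof}
By the first two facts, $\E[F(Y_t)]=e^{-ct}\sum_{n\ge0}a_nt^n/n!$, where
\[
a_n:=\int_{S^n}\E[F(Y_0+\delta_{s_1}+\dots+\delta_{s_n})]\prod_{j=1}^n\xi_{s_j}\nu(ds_j),\qquad |a_n|\le c^n\|F\|_\infty .
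\]
The derivative is $e^{-ct}\sum_{n\ge0}(a_{n+1}-c\,a_n)t^n/n!$. This is the same expansion applied to the bounded function $\int_S\xi_sD_sF\,\nu(ds)$.
\end{proof}

\section{The conditional mean estimator}\label{sec:cme}

Let the input $X$ have law $\mu_X$ on a measurable space $H$. Let $(x,s)\mapsto\dot x_s\in[0,\infty)$ be jointly measurable, and write $x(A)=\int_A\dot x_s\,\nu(ds)$. Given $X=x$, the output $Y$ is a Poisson process with intensity $(\lambda+\alpha\dot x_s)\nu(ds)$, where $\alpha,\lambda>0$. We assume:
\begin{itemize}
\item[(A1)] $\E\int_S\dot X_s\,\nu(ds)<\infty$;
\item[(A2)] $\nu(S)<\infty$ or $\lambda=1$.
\end{itemize}
After discarding a null set of inputs, $x(S)<\infty$ for every $x$. With the convention $0\cdot\infty=0$, the conditional law of $Y$ has the usual Poisson likelihood
\begin{equation}\label{eq:L}
L(y,x)=\exp\big(-(\lambda-1)\nu(S)-\alpha\,x(S)\big)\prod_j(\lambda+\alpha\dot x_{s_j}),\qquad y=\sum_j\delta_{s_j},
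\end{equation}
as its density with respect to $\P$ (see \cite[Theorem 3.1.1]{Reiss}, or compare Laplace functionals). If $\nu(S)=\infty$, all the factors are at least $1$, so the product is defined in $[1,\infty]$. The law of $Y$ has density
\[
m(y):=\int_HL(y,x)\,\mu_X(dx).
\]
This function is defined and positive everywhere, and is finite $\P$-almost everywhere.

\begin{remark}
These assumptions cover the setting of \cite{Rev}, where (A1) is imposed and the conditional law of $Y$ is required to be absolutely continuous with respect to $\P$. That requirement forces (A2). Indeed, if $\nu(S)=\infty$, choose sets $A_n$ of finite measure with $\nu(A_n)\to\infty$. By Chebyshev's inequality, $y(A_n)/\nu(A_n)$ tends in probability to $1$ under $\P$ and to $\lambda$ under the conditional law, so $\lambda=1$. We do not need $\nu$ to be atomless or $\dot x$ to be square integrable.
\end{remark}

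By Bayes' rule,
\[
\hat X_s(y):=\frac1{m(y)}\int_H\dot x_s\,L(y,x)\,\mu_X(dx)
\]
is a version of $\E[\dot X_s|Y=y]$. By (A1), it is finite for $\P\otimes\nu$-almost every $(y,s)$. The next statement is \cite[Proposition IV.4]{Rev}, and its proof is essentially the one given there.

\begin{prop}\label{prop:cme}
Assume (A1) and (A2). Whenever $m(y)<\infty$,
\begin{equation}\label{eq:ratio}
\frac{m(y+\delta_s)}{m(y)}=\lambda+\alpha\hat X_s(y),\qquad s\in S.
\end{equation}
Consequently, almost surely,
\[
\E[X(A)|\Y]=\frac{\nabla_Am(Y)}{\alpha\,m(Y)}-\frac{(\lambda-1)\nu(A)}{\alpha},\qquad A\in\mathcal B(S).
\]
\end{prop}

\begin{proof}
By (\ref{eq:L}), $L(y+\delta_s,x)=(\lambda+\alpha\dot x_s)L(y,x)$. Integrating in $x$ gives (\ref{eq:ratio}). For the second formula, subtract $1$ and integrate over $s\in A$.
\end{proof}

\section{Mutual information and the conditional mean estimator}\label{sec:mi}

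In this section we assume (A1), (A2) and the moment condition of \cite{Rev},
\begin{itemize}
\item[(A3)] $\E\int_S|\dot X_s\log\dot X_s|\,\nu(ds)<\infty$.
\end{itemize}
We fix one parameter and call the other $t>0$. The two cases differ only in the choice of two functions of $v\ge0$:
\[
\begin{array}{lll}
t=\alpha: & p(v)=v, & g(v)=v\log(2+v);\\[2pt]
t=\lambda\ \text{ (when $\nu(S)<\infty$)}: & p(v)=1, & g(v)=1+v.
\end{array}
\]
We write $\E_t$, $L_t$, $m_t$ to show the dependence on $t$; the estimator $\hat X_s$ depends on $t$ too. Put
\[
\varphi_t(v):=p(v)\log(\lambda+\alpha v).
\]
In both cases $p$ is affine and nonnegative, $g$ is convex, and
\begin{equation}\label{eq:g}
|\varphi_t|\le C\,g,\qquad \E\int_Sg(\dot X_s)\,\nu(ds)<\infty,
\end{equation}
where $C$ is uniform for $t$ in a compact subinterval of $(0,\infty)$.

Given $X=x$, Lemma \ref{lem:russo} applies with $\xi_s=p(\dot x_s)$. The constant $c(x):=\int_Sp(\dot x_s)\nu(ds)$ has finite mean. We may therefore average the lemma over $x$, and then condition on $\Y$, to obtain
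\begin{equation}\label{eq:russo}
\frac{d}{dt}\E_t[F(Y)]=\E_t\int_Sp(\hat X_s)\,D_sF(Y)\,\nu(ds)
\end{equation}
for bounded $F$. This derivative is bounded by $2\|F\|_\infty\E[c(X)]$.

The mutual information will be the difference of
\[
K(t):=\E_t[\log L_t(Y,X)]\qquad\text{and}\qquad R(t):=\E_t[\log m_t(Y)]=\EP[m_t\log m_t].
\]
The first term is explicit.

\begin{lemma}\label{lem:K}
The variables $\log L_t(Y,X)$ and $\log m_t(Y)$ are integrable, and $K$ is continuously differentiable with
\[
K'(t)=\E\int_S\varphi_t(\dot X_s)\,\nu(ds).
\]
\end{lemma}

\begin{proof}
Let $\rho_s=\lambda+\alpha\dot X_s$. By (A1)--(A3), $\rho-1$ and $\rho\log\rho$ are $\mu_X\otimes\nu$-integrable. By (\ref{eq:L}) and Campbell's formula, $\log L_t(Y,X)$ is integrable and
\[
K(t)=\E\int_S(\rho_s\log\rho_s-\rho_s+1)\,\nu(ds).
\]
The integrand has derivative $\varphi_t(\dot X_s)$, which is dominated by (\ref{eq:g}). Finally, $u\log u$ is convex and bounded below, so Jensen's inequality gives $R(t)\le K(t)<\infty$ and the integrability of $\log m_t(Y)$.
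\end{proof}

The derivative of the second term will be
\[
J(t):=\E_t\int_S\varphi_t(\hat X_s)\,\nu(ds).
\]
The continuity in the next lemma serves only to pass from almost every $t$ to every $t$.

\begin{lemma}\label{lem:J}
The function $t\mapsto\E_t\int_S|\varphi_t(\hat X_s)|\,\nu(ds)$ is locally bounded on $(0,\infty)$, and $J$ is continuous.
\end{lemma}

\begin{proof}
Restrict $t$ to a compact interval. By (\ref{eq:g}) and Jensen's inequality,
\begin{equation}\label{eq:dom}
|\varphi_t(\hat X_s)|\le C\,\E_t[g(\dot X_s)|\Y].
\end{equation}
This proves the first claim. By dominated convergence in $s$, it remains to show that $t\mapsto\EP[m_t\,\varphi_t(\hat X_s)]$ is continuous for each fixed $s$ with $\E[g(\dot X_s)]<\infty$.

Lemma \ref{lem:russo}, applied to the sign of $L_t(\cdot,x)-L_{t'}(\cdot,x)$, gives
\[
\EP|L_t(\cdot,x)-L_{t'}(\cdot,x)|\le2\min\{1,\,c(x)|t-t'|\}.
\]
So $t\mapsto\int_Hw(x)L_t(\cdot,x)\mu_X(dx)$ is continuous in $L^1(\P)$ for every $w\in L^1(\mu_X)$. In particular, this holds for
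\[
m_t,\qquad m_t\hat X_s,\qquad m_t\,\E_t[g(\dot X_s)|Y=\cdot\,].
\]
Since $m_t>0$, the first two show that $m_t\varphi_t(\hat X_s)$ is continuous in probability. The third family is compact in $L^1(\P)$, so by (\ref{eq:dom}) the family $m_t\varphi_t(\hat X_s)$ is uniformly integrable. Its expectation is therefore continuous.
\end{proof}

We come to the central step, which gives both identities of \cite[Proposition V.2]{Rev}.

\begin{prop}[De Bruijn identities]\label{prop:DB}
Under (A1)--(A3), $R$ is continuously differentiable and $R'=J$. That is,
\[
\frac{d}{d\alpha}\E[\log m(Y)]=\frac1\alpha\,\E\int_S\psi_\lambda(\lambda+\alpha\hat X_s)\,\nu(ds),
\]
and, if $\nu(S)<\infty$,
\[
\frac{d}{d\lambda}\E[\log m(Y)]=\E\int_S\log(\lambda+\alpha\hat X_s)\,\nu(ds).
\]
\end{prop}

\begin{proof}
For an integer $k\ge1$ let $\tau_k(f):=\max\{-k,\min\{f,k\}\}$, and define
\begin{equation}\label{eq:Rk}
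R_k(t):=\sup_{|F|\le k}\big\{\E_t[F(Y)]-\EP[e^F-1]\big\}=\sup_{|F|\le k}\EP[m_tF-e^F+1],
\end{equation}
where $F$ ranges over measurable functions on $\Omega_S$. For $u>0$, the concave function $f\mapsto uf-e^f+1$ has its maximum over $[-k,k]$ at $\tau_k(\log u)$. This maximum is nonnegative and increases to $u\log u-u+1$ as $k\to\infty$. Hence the supremum in (\ref{eq:Rk}) is attained at
\[
F_{k,t}:=\tau_k(\log m_t),
\]
and $R_k(t)\uparrow R(t)$ by monotone convergence, since $\EP[m_t]=1$.

By (\ref{eq:russo}), the functions of $t$ in braces in (\ref{eq:Rk}) are differentiable and have a common Lipschitz constant. So $R_k$ is Lipschitz. Let $t$ be a point where $R_k$ is differentiable. The function indexed by $F=F_{k,t}$ lies below $R_k$ and touches it at $t$, so the two have the same derivative there:
\begin{equation}\label{eq:envelope}
R_k'(t)=\E_t\int_Sp(\hat X_s)\,D_sF_{k,t}(Y)\,\nu(ds).
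\end{equation}

By (\ref{eq:ratio}), $D_s\log m_t=\log(\lambda+\alpha\hat X_s)$ almost everywhere. The map $\tau_k$ is $1$-Lipschitz and tends to the identity. So the integrand in (\ref{eq:envelope}) is bounded in absolute value by $|\varphi_t(\hat X_s)|$ and converges to $\varphi_t(\hat X_s)$. By Lemma \ref{lem:J} and dominated convergence, $R_k'(t)\to J(t)$ for almost every $t$, boundedly on compact intervals. Letting $k\to\infty$ in $R_k(b)-R_k(a)=\int_a^bR_k'(t)\,dt$ gives
\[
R(b)-R(a)=\int_a^bJ(t)\,dt,\qquad 0<a<b.
\]
Since $J$ is continuous, $R'=J$ everywhere. For $t=\alpha$, note that $\varphi_t(v)=\psi_\lambda(\lambda+\alpha v)/\alpha$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Then $I(X;Y)$ is finite, and the following hold.
\begin{itemize}
\item[i)] $I(X;Y)$ is continuously differentiable in $\alpha>0$, and
\[
\frac{d}{d\alpha}I(X;Y)=\frac1\alpha\,\E\int_S\Big[\psi_\lambda(\lambda+\alpha\dot X_s)-\psi_\lambda\big(\E[\lambda+\alpha\dot X_s|\Y]\big)\Big]\nu(ds).
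\]
\item[ii)] If $\nu(S)<\infty$, then $I(X;Y)$ is continuously differentiable in $\lambda>0$, and
\[
\frac{d}{d\lambda}I(X;Y)=\E\int_S\Big[\log(\lambda+\alpha\dot X_s)-\log\E[\lambda+\alpha\dot X_s|\Y]\Big]\nu(ds).
\]
\end{itemize}
In both formulas, $\E[\lambda+\alpha\dot X_s|\Y]=1+D_sm(Y)/m(Y)$.
\end{theorem}

\begin{proof}
The joint law of $(X,Y)$ has density $L_t/m_t$ with respect to the product of its marginals. By Lemma \ref{lem:K}, $I(X;Y)=K(t)-R(t)$ is finite. By Lemma \ref{lem:K} and Proposition \ref{prop:DB},
\[
\frac{d}{dt}I(X;Y)=\E_t\int_S\big[\varphi_t(\dot X_s)-\varphi_t(\hat X_s)\big]\nu(ds),
\]
and this is continuous in $t$. Taking $t=\alpha$ gives i), and taking $t=\lambda$ gives ii). The last assertion is (\ref{eq:ratio}).
\end{proof}

\begin{remark}
In the arXiv text of \cite[Theorem V.3]{Rev}, three of the four right-hand sides contain $\E[\alpha\dot X_s|\Y]$, or the equal quantity $D_sm/m-(\lambda-1)$, where we have $\E[\lambda+\alpha\dot X_s|\Y]$. This is a misprint. For $\nu(S)=\alpha=\lambda=1$ and $\dot X\equiv1$, those three expressions equal $\log2$, although the mutual information of a deterministic input vanishes identically. The form stated above agrees with the fourth expression and with Proposition V.2 of \cite{Rev}.
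\end{remark}

\end{document}
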